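# On the Convergence of Deep Neural Network Training with Subnetworks of Random Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout and Independent Subnet Training (IST) update only small random subnetworks, yet the model they return is the whole network. We determine when this works for ReLU perceptrons of any fixed depth in the lazy regime, with all layers trained and any number of local steps.

Let each subnetwork keep a fraction $\xi$ of the neurons, where $\xi$ is drawn from a distribution $\mu$ on a compact subset of $(0,1)$. With two or more hidden layers, the whole network converges to arbitrarily small training loss on every dataset **if and only if $\mu$ has infinite support**. With $S$ distinct keep rates, the limiting error decays exponentially in $S$, and no faster. If $\mu$ has a bounded density and the initialization is small, polynomial width and polynomially many rounds suffice, for any fixed range of keep rates. The learned function is then an explicit one-hidden-layer kernel interpolant that does not depend on $\mu$. The mechanism is analytic continuation in the keep rate.

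## 1 Introduction

Gradient descent trains a sufficiently wide deep network to zero loss from a random start (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019). This theory lets every step use the entire model. Dropout (Srivastava et al., 2014), IST (Yuan et al., 2022) and submodel methods in federated learning (Diao et al., 2021; Alam et al., 2022) train subnetworks instead, and the whole model may never be evaluated during training.

Liao and Kyrillidis (2022) placed such methods in one framework: sample masks, train the masked networks locally, and combine the updates. For one hidden layer, they proved that the loss of the whole network converges to a neighborhood of zero. They left open the multi-layer case, stochastic versions of the algorithm, and its regularizing effect. The first of these is our main question:

*When does training only small subnetworks of a deep network also train the whole network?*

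The answer depends on a choice that is irrelevant for one hidden layer, namely how many different subnetwork sizes are used. Any finite menu of sizes leaves an error that neither width nor time removes. Drawing the size from an interval removes it. For instance, subnetworks that keep between 1% and 2% of the neurons suffice to train the whole model.

**Challenges.** Three obstacles appear with the second hidden layer. $i)$ A shallow network is the average of its subnetworks. In a deep network, mask noise of constant order enters the next ReLU, and this identity fails at every width. $ii)$ No step descends on the loss of the whole network, and the operator that governs training has no spectral gap when the size varies continuously. $iii)$ The whole network lies on the boundary of the region in which our extrapolation argument is analytic, where continuation is in general very unstable.

**Motivation and connection to existing methods.**

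*Dropout regularization.* After dropout training, one normally predicts with the unmasked, rescaled network. This rule has empirical support (Warde-Farley et al., 2014), but is not exact for deep networks. Random dropout rates have been proposed as a heuristic (Wang et al., 2019). *We prove that randomizing the rate makes the rule asymptotically exact on the training set.*

*Distributed ML training.* IST gives each worker a disjoint part of every layer. Slimmable networks and heterogeneous federated methods mix several widths (Yu and Huang, 2019; Diao et al., 2021; Horváth et al., 2021), usually including the full width. *Under random masks, we show that diversity of sizes can replace access to the full model.*

**Contributions.**

- We characterize the keep-rate distributions for which masked training converges at depth at least two (Theorems 2 and 4). This includes the standard initialization scale.
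- We give a last-iterate guarantee with polynomial width and time (Theorem 3). It covers overlapping or disjoint masks, data shards or minibatches, and any number of local steps.
- We identify the function learned away from the training set (Theorem 3). Random sizes remove every part of the deep kernel except a shallow one.
- We show that $\Theta(\log(1/\varepsilon))$ distinct sizes are necessary and sufficient for error $\varepsilon$ (Theorem 4).

**Main statement** (Informal). *Run Algorithm 1 on a wide ReLU network with at least two hidden layers, with keep rates drawn from $\mu$ and bounded away from $0$ and $1$. The whole network converges to arbitrarily small loss on every dataset exactly when $\mu$ has infinite support. A uniform distribution on any interval gives polynomial complexity.*

## 2 Related Works

**Convergence of Neural Network Training.** We work in the neural tangent kernel (NTK) regime (Jacot et al., 2018; Du et al., 2019). Our finite-width estimates adapt the Gaussian conditioning argument of Arora et al. (2019) and the perturbation argument of Allen-Zhu et al. (2019). The limiting recursion is a noiseless stochastic least-squares iteration. The use of regularity of both target and features in such iterations is due to Berthier et al. (2020). Propagation of smallness for analytic functions is classical; see Trefethen (2020). *Here the required regularity is derived from the masks, and the model being evaluated is never trained directly.*

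**Analysis of Dropout.** Mianjy and Arora (2020) and Liao and Kyrillidis (2022) treat one hidden layer. Kolomvaki et al. (2026) allow mask noise inside the activation of a two-layer network, and obtain convergence to an error ball. For deep networks, Senen-Cerda and Sanders (2020) prove convergence to stationary sets of the dropout dynamics, and Helmbold and Long (2018) study the dropout objective.

Chizat et al. (2025) and Maass and Chizat (2026) derive limiting dynamics in scalings where forward mask noise averages out. The latter note that their equivalence fails in the NTK scaling. The correlation recursion for two independent masks appears in Schoenholz et al. (2017) and Fernandez Sarmiento (2026). *We expand the corresponding tangent kernel in powers of the keep rate and use this expansion to control training.*

**Federated Learning and Distributed Training.** Mohtashami et al. (2022) obtain stationarity under assumptions on the perturbation caused by masking. Dun et al. (2023) analyze distributed dropout on a shallow convolutional model. Shulgin and Richtárik (2024) exhibit an irreducible bias of IST on quadratics. *To our knowledge, no earlier result drives the loss of a whole deep ReLU network to zero by training only small subnetworks.*

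## 3 Training with Randomly Masked Neurons

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms. For the collection $W$ of all weights, it is the Euclidean norm of all entries. There are $p$ subnetworks indexed by $l$, $K$ rounds indexed by $k$, and $\tau$ local steps indexed by $t$. The depth $L$ and an interval $[a,b]\subset(0,1)$ are fixed. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $L$ and $a$.

### 3.1 Deep Neural Network with ReLU activations

Let $\sigma(z)=\sqrt2\max\{z,0\}$ and $\sigma'(z)=\sqrt2\,\mathbb I\{z>0\}$. The weights are $W^{(1)}\in\mathbb R^{m\times d}$, $W^{(2)},\dots,W^{(L)}\in\mathbb R^{m\times m}$ and $W^{(L+1)}\in\mathbb R^{1\times m}$. Their initial value $W_0$ has independent $\mathcal N(0,1)$ entries.

A mask $M$ with keep rate $\xi$ consists of diagonal binary matrices $D_1,\dots,D_L$. Starting from $h_0=x$, define
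$$z_j=W^{(j)}h_{j-1},\qquad h_j=\frac{D_j\sigma(z_j)}{\sqrt{\xi m}},\qquad \bar f_M(W,x)=W^{(L+1)}h_L,\qquad f_M=\kappa\,\xi^{-L/2}\bar f_M .$$
By homogeneity, $f_M$ is the usual dropout network in which each kept neuron is multiplied by $1/\xi$. The whole network $f$ has $\xi=1$ and $D_j=I$. The number $\kappa\in(0,1]$ is the initialization scale, and $\kappa=1$ is the standard NTK parametrization.

**Algorithm 1** (Randomly masked training). The inputs are a step size $\eta$ and an aggregation weight $\gamma\in(0,1]$. For $k=0,\dots,K-1$:

1. Draw rates $\xi_k^l$, masks $M_k^l$ and batches $B_k^l\subseteq[n]$ for $l\in[p]$.
2. For each $l$, set $W^l_{k,0}=W_k$ and take $\tau$ steps
$$W^l_{k,t+1}=W^l_{k,t}-\frac{\eta}{\kappa^2}\sum_{i\in B_k^l}\big(f_{M_k^l}(W^l_{k,t},x_i)-y_i\big)\nabla f_{M_k^l}(W^l_{k,t},x_i).$$
3. Set $W_{k+1}=W_k+\gamma\sum_l(W^l_{k,\tau}-W_k)$.

We study the output of the whole network, $u_K=(f(W_K,x_i))_{i\in[n]}$.

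**Assumption 1.** The inputs are pairwise non-parallel unit vectors, and $|y_i|\le1$.

Let $H^\infty_{ii'}=\langle x_i,x_{i'}\rangle\,\mathbb P_{w\sim\mathcal N(0,I)}(\langle w,x_i\rangle\ge0,\langle w,x_{i'}\rangle\ge0)$. Under Assumption 1, $\lambda_0:=\lambda_{\min}(H^\infty)>0$ (Du et al., 2019, Theorem 3.1).

**Assumption 2.** The draws in different rounds are i.i.d. and independent of $W_0$. The law of the rates and batches does not depend on $m$. Within a round:

1. Each $\xi^l$ has law $\mu$, supported in $[a,b]$, and $\gamma\sum_l\xi^l\le1$.
2. Given the rates, hidden neurons are assigned independently of each other. Each belongs to subnetwork $l$ with probability $\xi^l$.
3. The batches are independent of the rates and masks, and $\beta:=\min_i\sum_l\mathbb P(i\in B^l)>0$.

The subnetworks within a round may be independent, disjoint, or otherwise coupled. For one mask or disjoint masks, $\gamma=1$ is the aggregation rule of Liao and Kyrillidis (2022). For overlapping masks they normalize by the number of owners of a neuron, whereas we use a constant weight.

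Both assumptions are in force throughout, together with
$$\eta\le1/\Lambda,\qquad \Lambda:=(L+1)\,n\,a^{-L}.$$
We put $\nu=\gamma\eta\beta$. Since $\gamma p\le1/a$, we have $\nu\le1$.

## 4 Convergence on Deep ReLU Neural Network

**Properties of subnetwork NTK.** For standard Gaussians $(z,z')$ with correlation $c$, let
$$\chi_1(c)=\mathbb E\,\sigma(z)\sigma(z'),\qquad \chi_0(c)=\mathbb E\,\sigma'(z)\sigma'(z')=\tfrac12+\tfrac1\pi\arcsin c .$$
Then $\chi_1'=\chi_0$, $\chi_1(0)=1/\pi$ and $\chi_1(1)=1$ (Cho and Saul, 2009). Define
$$c_0=T_0=c,\qquad c_j=s\,\chi_1(c_{j-1}),\qquad T_j=c_j+s\,\chi_0(c_{j-1})\,T_{j-1},$$
and write $T(c,s)=T_L$. Appendix B shows that $T(\langle x,x'\rangle,s)$ is the limiting tangent kernel between $\bar f_M$ and $\bar f_{M'}$. Here $s=1$ for a single mask, and $s=\sqrt{\xi\xi'}$ for independent masks.

**Lemma 1.** *We have $T(c,s)=\sum_{r\ge1}\Theta_r(c)s^r$, where each $\Theta_r$ has nonnegative Taylor coefficients and $\sum_r\Theta_r(1)=L+1$. The functions $\Theta_r$ with $r<L$ are constant. For some constant $C_L\ge0$,*
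$$\Theta_L(c)=2^{1-L}\big(L\chi_1(c)+c\chi_0(c)\big)+C_L .$$

Each $\Theta_r$ therefore defines a positive semidefinite kernel on the sphere. Write $\Theta_r(X)$ for its Gram matrix on the training inputs, and similarly $T(X,s)$. Choose feature maps $\psi_r$ for these kernels in mutually orthogonal subspaces of a Hilbert space $\mathcal H$. For $\rho=\sqrt\xi\in(0,1]$, set
$$\varphi(x,\rho)=\sum_{r\ge1}\rho^{\,r-L}\psi_r(x),\qquad \Phi(\rho)v=\sum_{i=1}^nv_i\varphi(x_i,\rho)\quad(v\in\mathbb R^n).$$
Then $\langle\varphi(x,\rho),\varphi(x',\rho')\rangle=(\rho\rho')^{-L}T(\langle x,x'\rangle,\rho\rho')$.

The term $r=L$ does not depend on the keep rate. It is also rich enough to fit the data, because $\Theta_L(X)\succeq2^{2-L}H^\infty$. Define
$$\alpha=\Theta_L(X)^{-1}y,\qquad w^\star=\sum_i\alpha_i\psi_L(x_i),\qquad f^\star(x)=\sum_i\alpha_i\Theta_L(\langle x,x_i\rangle).$$
Then
$$\langle w^\star,\varphi(x,\rho)\rangle=f^\star(x)\ \text{ for every }\rho,\qquad f^\star(x_i)=y_i,\qquad\|\alpha\|_1\le Cn/\lambda_0. \tag{1}$$

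Consider a subnetwork with rate $\xi$ and batch $B$. Let $H_B$ be the $B\times B$ submatrix of $\xi^{-L}T(X,1)$. Let $P=\eta\sum_{t<\tau}(I-\eta H_B)^t$, padded with zeros to size $n\times n$. Write $P_k^l$ and $\Phi_k^l=\Phi\big(\sqrt{\xi_k^l}\big)$ for subnetwork $l$ in round $k$, and put
$$A_k=\gamma\sum_l\Phi_k^lP_k^l\Phi_k^{l*},\qquad Q_K=(I-A_{K-1})\cdots(I-A_0).$$
The next theorem reduces Algorithm 1 to this random product. From now on $\varepsilon,\delta\in(0,1)$, and $x_0$ is an arbitrary fixed unit test input.

**Theorem 1.** *Suppose that*
$$m\ge C\Big(\frac{nKp\tau}{\kappa\varepsilon\delta}\Big)^{23}. \tag{2}$$
*There is a symmetrically distributed random vector $(Z_0,\dots,Z_n)$ such that, with probability at least $1-\delta$, for all $0\le i\le n$,*
$$\big|f(W_K,x_i)-f^\star(x_i)+\langle Q_Kw^\star,\varphi(x_i,1)\rangle-Z_i\big|\le\varepsilon,$$
$$|Z_i|\le C\kappa\sqrt{\log(2n/\delta)}\,\Big(\|Q_K^*\varphi(x_i,1)\|+\sqrt{n\tau\eta}\Big)+\varepsilon .$$

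The variables $Z_i$ collect the effect of the random initial outputs. The proof is in Appendix B.

### 4.1 Convergence Result under Random Keep Rates

**Theorem 2.** *Suppose that $\mu$ has infinite support and that $C\kappa^2n\tau\eta\log(2n/\delta)\le\varepsilon^2$. There is a finite $K_0$, independent of $m$, with the following property. If $K\ge K_0$ and (2) holds, then $\|y-u_K\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

This holds at every scale $\kappa\le1$. For an explicit rate, we use a small initialization, as Liao and Kyrillidis (2022) do:
$$C\kappa^2\tau\log(2n/\delta)\le\varepsilon^2. \tag{3}$$
Let $q=2\sqrt b/(1+b)<1$.

**Theorem 3.** *Suppose that $\mu$ has a density bounded by $D$, and put*
$$\theta=\frac{\log(1/q)}{\log(8e\sqrt b\,D/q)}\in(0,\tfrac12].$$
*Assume (2), (3), and*
$$K\ge\frac1\nu\Big(\frac{C\tau n^2}{\lambda_0^2\,\varepsilon^2\delta}\Big)^{1/\theta}.$$
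*Then, with probability at least $1-\delta$,*
$$\|y-u_K\|_\infty\le\varepsilon\qquad\text{and}\qquad|f(W_K,x_0)-f^\star(x_0)|\le\varepsilon .$$

The exponent $\theta$ does not depend on the depth or the data. For $\mu$ uniform on $[b/2,b]$, it tends to $1/2$ as $b\to0$.

The second conclusion describes the implicit regularization. Up to a constant and a scale factor, $\Theta_L$ is the NTK of a one-hidden-layer network whose output layer learns $L$ times faster than its input layer. The limit $f^\star$ is the same for all $\mu$, $p$, $\tau$ and batch schemes covered by the theorem.

The proofs are in Appendix C. They proceed as follows.

1. By (1), a single vector $w^\star$ fits the data at every keep rate. Training is thus a consistent stochastic least-squares problem.
2. For any $w\in\mathcal H$, the function $\rho^L\langle w,\varphi(x_i,\rho)\rangle$ is analytic in the unit disc. A residual that vanishes at infinitely many rates in $[a,b]$ also vanishes at $\rho=1$.
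3. To obtain a rate, we continue toward $\rho=0$, where continuation is polynomially stable. The features that make up $w^\star$ are Taylor coefficients at $0$. This gives convergence to $w^\star$ in norm, which controls the boundary point $\rho=1$ as well.

**Dropout and Multi-Sample Dropout.** Take $p\ge1$ independent masks (Inoue, 2019), $\gamma=1/p$, and rates uniform on $[b/2,b]$.

**Multi-Worker IST.** Take $p$ even and $\gamma=1$. Pair the workers, and give each pair the rates $(1\pm U)/p$, with $U$ uniform on $[-\frac12,\frac12]$. The rates sum to one, so every neuron can be assigned to exactly one worker.

**Corollary 1.** *Fix $L$, $p$ and $b$, and let every sample be held by some worker. With $\eta=1/\Lambda$ and a suitable $\kappa$, both schemes achieve $\|y-u_K\|^2\le\varepsilon$ with probability $1-\delta$, for $K$ and $m$ polynomial in $n,\tau,1/\lambda_0,1/\varepsilon,1/\delta$.*

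This is Theorem 3 with accuracy $\sqrt{\varepsilon/n}$.

### 4.2 Error Floor under Finitely Many Keep Rates

**Theorem 4.** *Suppose that the support of $\mu$ has exactly $S$ points. There is a vector $u_\infty$, determined by this support, $L$ and the data, with the following properties.*

1. *There is a finite $K_0$, independent of $m$, such that for $K\ge K_0$ and $m$ as in (2),*
$$\|y-u_K\|\ge\|y-u_\infty\|-\sqrt n\,\varepsilon$$
*with probability at least $\frac12-\delta$. If (3) also holds, then $\|u_K-u_\infty\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*
2. *For every dataset, $\|y-u_\infty\|_\infty\le Cn\,q^S/\lambda_0$.*
3. *Let $L\ge2$ and $n\ge2$. Suppose that all pairs of distinct inputs have the same inner product, and let $\bar y$ be the mean label. Then*
$$\|y-u_\infty\|\ge\frac1{14LS^2}\Big(\frac{a^2(1-\sqrt b)}4\Big)^S\|y-\bar y\mathbf 1\| .$$
4. *If $L\ge2$, $n\ge2$ and $d\ge\max\{n,3\}$, then $u_\infty\ne y$ for almost every dataset.*

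Part 3 applies to every two-point dataset and to orthonormal inputs. With part 2, it shows that the number of sizes needed for error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. Standard dropout and equal-size IST have $S=1$.

The restriction $L\ge2$ is necessary. For $L=1$, the feature $\varphi$ does not depend on $\rho$, and $u_\infty=y$.

The proof is in Appendix D. The upper bound follows from the Schwarz lemma. For the lower bound, the Taylor coefficients of the residual have at most $S$ sign changes. The $S$ training rates use up all of them, so the residual cannot vanish again at $\rho=1$.

## 5 Conclusion

In the lazy regime, small subnetworks train a deep ReLU network exactly when their keep rate has infinite support. Drawing it from an interval gives polynomial complexity and selects an explicit shallow kernel interpolant.

The results have limits. The constants may grow rapidly with the depth, the width depends on the training horizon, and the exponents are not optimized. The rate is polynomial rather than linear, and at $\kappa=1$ we prove convergence without a rate. It remains open whether the same dichotomy holds for other architectures, or when features move substantially.

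## Appendix A. Preliminaries

**Proof of Lemma 1.** Both $\chi_0$ and $\chi_1$ have nonnegative Taylor coefficients that sum to one. Hence, for $j\ge1$, $c_j$ and $T_j$ are power series in $(c,s)$ with nonnegative coefficients, and both are divisible by $s$. At $(c,s)=(1,1)$ they equal $1$ and $j+1$.

Write $\equiv$ for equality up to a series in $s$ alone. We claim that
$$c_j\equiv2^{1-j}\chi_1(c)s^j+O(s^{j+1}),\qquad T_j\equiv2^{1-j}\big(j\chi_1(c)+c\chi_0(c)\big)s^j+O(s^{j+1}). \tag{4}$$
This is immediate for $j=1$. Assume it for $j$. Since $c_j=O(s)$ and $\chi_1'(0)=\frac12$, we have $\chi_1(c_j)\equiv\frac12c_j+O(s^{j+1})$. The part of $\chi_0(c_j)$ that depends on $c$ is $O(s^j)$, and $T_j=O(s)$. Thus $\chi_0(c_j)T_j\equiv\frac12T_j+O(s^{j+1})$. Substituting in the recursion gives (4) for $j+1$.

Coefficientwise, $\chi_1(z)$ dominates $z/2$ and $\chi_0(z)$ dominates $1/2$. By induction, $c_j$ and $T_j$ dominate the leading terms displayed in (4). This gives $C_L\ge0$. ∎

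Let $\bar A=\mathbb EA_0$, and let $\Pi$ be the orthogonal projection onto
$$\mathcal N=\{w\in\mathcal H:\Phi(\sqrt\xi)^*w=0\text{ for all }\xi\in\operatorname{supp}\mu\}.$$

**Lemma 2.** *Almost surely, $0\preceq A_k\preceq I$ and $A_k\Pi=0$. Moreover,*
$$\bar A\succeq\nu\int\Phi(\sqrt\xi)\Phi(\sqrt\xi)^*\,d\mu(\xi),\qquad\ker\bar A=\mathcal N .$$

*Proof.* Trace bounds give $\|H_B\|\le\Lambda$ and $\|\Phi(\sqrt\xi)\|^2\le\Lambda$. Hence $\eta I_B\preceq P\preceq\eta\tau I_B$, where $I_B$ is the coordinate projection onto $B$. On these coordinates,
$$P^{1/2}H_BP^{1/2}=I-(I-\eta H_B)^\tau\preceq I.$$
The expansion in Lemma 1 starts at $r=1$, so $T(X,\xi)\preceq\xi\,T(X,1)$. Since $\Phi^*\Phi=\xi^{-L}T(X,\xi)$, it follows that
$$\|\Phi P\Phi^*\|=\|P^{1/2}\Phi^*\Phi P^{1/2}\|\le\xi.$$
Thus $A_k\preceq\gamma\sum_l\xi_k^l\,I\preceq I$.

The rates lie in $\operatorname{supp}\mu$ almost surely, so $A_k\Pi=0$. The lower bound on $\bar A$ follows from $P\succeq\eta I_B$ and the independence of batches and rates. By continuity in $\xi$, it implies $\ker\bar A\subseteq\mathcal N$. ∎

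We will use twice that, for $0\preceq A\preceq I$,
$$\langle v,Av\rangle\le\|v\|^2-\|(I-A)v\|^2. \tag{5}$$

## Appendix B. Proof of Theorem 1

We condition on all rates and batches. Let $\ell=\log(4mnKp/\delta)$.

**Lemma 3.** *Let $R\ge1$, and suppose that $\epsilon_m:=\sqrt\ell\,(R^2/m)^{1/6}\le1/C$. With probability at least $1-\delta/2$, the following hold for all $x,x'\in\{x_0,\dots,x_n\}$ and all $M,M'$ among the sampled masks and the full mask.*

*(a) $|\bar f_M(W_0,x)|\le C\sqrt\ell$.*

*(b) $\langle\nabla\bar f_M(W_0,x),\nabla\bar f_{M'}(W_0,x')\rangle=T(\langle x,x'\rangle,s)+O(\epsilon_m)$. This holds with $s=1$ if $M$ and $M'$ are the same draw. It holds with $s=\sqrt{\xi\xi'}$ if they come from different rounds or one of them is full.*

*(c) $\|\nabla\bar f_M(W,x)-\nabla\bar f_M(W_0,x)\|\le C\epsilon_m$ whenever $\|W-W_0\|\le R$.*

*Proof.* Fix a pair as in (b), and use primes for its second member. Each estimate below fails with probability at most $e^{-C'\ell}$, where $C'$ can be any fixed constant. A union bound then covers all pairs.

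Put $E_j=D_j/\sqrt\xi$. The diagonal entries of $E_jE_j'$ are independent, are bounded by $1/a$, and have mean $s$. The standard Gaussian matrix bound gives $\|W_0^{(j)}\|\le3\sqrt m$ for $j\ge2$. Until the last step, all quantities are evaluated at $W_0$.

*Forward pass.* Condition on the weights and masks below layer $j$. The coordinate pairs of $(z_j,z_j')$ are then i.i.d. centered Gaussians, whose covariance is the Gram matrix of $(h_{j-1},h'_{j-1})$. The function $\chi_1$ is Lipschitz and $\chi_0$ is $\frac12$-Hölder. Bernstein's inequality and induction give
$$\|h_j\|^2=1+O\big(\sqrt{\ell/m}\big),\qquad\langle h_j,h_j'\rangle=c_j+O\big(\sqrt{\ell/m}\big),$$
$$\tfrac1m\langle E_j\sigma'(z_j),E_j'\sigma'(z_j')\rangle=s\chi_0(c_{j-1})+O\big((\ell/m)^{1/4}\big). \tag{6}$$
Part (a) follows, because $W^{(L+1)}$ is independent of $h_L$.

Let $\iota=(R^2/m)^{1/3}$, so that $m\iota\ge\ell$. The same conditioning and a Chernoff bound show that at most $Cm\iota$ coordinates of $z_j$ lie in $[-\iota,\iota]$.

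*Backward pass.* Set
$$g_{L+1}=1,\qquad\mathbf b_j=W^{(j+1)\top}g_{j+1},\qquad g_j=E_j\big(\sigma'(z_j)\odot\mathbf b_j\big)/\sqrt m .$$
The gradient of $\bar f_M$ in $W^{(j)}$ is $g_jh_{j-1}^\top$, and the spectral bounds give $\|g_j\|\le C$.

Fix $j<L$. Let $\Pi_j$ project onto $\operatorname{span}(h_j,h_j')$, let $V$ be an independent copy of $W^{(j+1)}$, and put
$$\widetilde W=W^{(j+1)}(I-\Pi_j)+V\Pi_j.$$
Let $\mathcal G$ be generated by the masks, the other layers, and $W^{(j+1)}\Pi_j$. Then $\widetilde W$ is standard Gaussian and independent of $\mathcal G$. Both forward passes, and the vectors $g_{j+1},g'_{j+1}$, are $\mathcal G$-measurable. Also,
$$\mathbf b_j-\widetilde W^\top g_{j+1}=\Pi_j(W^{(j+1)}-V)^\top g_{j+1}.$$
We can write $g_{j+1}=FW^{(L+1)\top}$, where $F$ is independent of $W^{(L+1)}$ and $\|F\|\le C/\sqrt m$. The right side is therefore a matrix of rank at most two and norm $O(1)$, applied to an independent standard Gaussian vector. Its norm is $O(\sqrt\ell)$. The same holds for the primed network. For $j=L$, take $\widetilde W=W^{(L+1)}$ and condition on the masks and the other layers; there is no error term.

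Given $\mathcal G$, the coordinate pairs of $(\widetilde W^\top g_{j+1},\widetilde W^\top g'_{j+1})$ are i.i.d. Gaussian. Thus $\|\mathbf b_j\|_\infty\le C\sqrt\ell$. Bernstein's inequality and (6) give
$$\langle g_j,g_j'\rangle=s\chi_0(c_{j-1})\langle g_{j+1},g'_{j+1}\rangle+O\big((\ell/m)^{1/4}\big).$$
Up to $O(\epsilon_m)$, the inner product in (b) is therefore
$$\sum_{j=1}^{L+1}c_{j-1}\prod_{i=j}^Ls\chi_0(c_{i-1})=T(\langle x,x'\rangle,s).$$

*Perturbation.* Let $\Delta$ denote the change from $W_0$ to $W$. Since $R\le\sqrt m$, induction gives $\|\Delta z_j\|\le CR$ and $\|\Delta h_j\|\le CR/\sqrt m$. A coordinate of $\sigma'(z_j)$ can change only if that coordinate of $z_j$ starts in $[-\iota,\iota]$ or moves by at least $\iota$. There are at most $Cm\iota+CR^2/\iota^2=O(m\iota)$ such coordinates. Using $\|\mathbf b_j\|_\infty\le C\sqrt\ell$ at $W_0$, we get
$$\|\Delta g_j\|\le C\|\Delta g_{j+1}\|+CR/\sqrt m+C\sqrt{\iota\ell}.$$
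Since $R/\sqrt m\le\sqrt{\iota\ell}=\epsilon_m$, backward induction proves (c). ∎

**Step 1: parameters.** Let $N=Kp\tau$, $J_M=\xi^{-L/2}\nabla\bar f_M$, and $\zeta_k^l=(f_{M_k^l}(W_0,x_i))_{i\in[n]}$. On the event of Lemma 3,
$$\|\zeta_k^l-y\|\le Y:=C\sqrt{n\ell},$$
and $\|J_M\|\le C_1$ throughout the ball of radius $R$. Neither $Y$ nor $C_1\ge1$ depends on $R$. Take $R=3C_1N^2Y/\kappa$. Then
$$nN^3\ell\,\epsilon_m\le C\ell^{5/3}\Big(\frac{n^7N^{22}}{\kappa^2m}\Big)^{1/6}\le C\varepsilon^2\ell^{5/3}m^{-1/138}, \tag{7}$$
where the last inequality uses (2). Under (2) we have $\ell=O(\log m)$. So the right side is an arbitrarily small multiple of $\varepsilon^2$ when the constant in (2) is large.

**Step 2: comparison with a linear recursion.** Define $w_0=0$ and
$$w_{k+1}=(I-A_k)w_k-\gamma\sum_l\Phi_k^lP_k^l(\zeta_k^l-y). \tag{8}$$
By Lemma 2, $\|w_k\|\le N\eta\sqrt\Lambda\,Y$ for $k\le K$. Let $\mathbf r^l_{k,t}$ be the actual residual vector used in local step $(k,l,t)$, padded with zeros outside the batch. Put
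$$\tilde w_k=-\gamma\eta\sum_{k'<k}\sum_{l,t}\Phi_{k'}^l\mathbf r^l_{k',t}.$$

We show, by induction over the steps of the algorithm, that all iterates lie in the ball and all residuals have norm at most $3NY$. Each new iterate has the form
$$W=W_0-\kappa^{-1}\sum\omega\,J_{M'}(W',x_i).$$
Here $W'$ ranges over earlier iterates. Each coefficient $\omega$ is a residual entry, multiplied by $\gamma\eta$ for earlier rounds and by $\eta$ for the current local run. By the induction hypothesis and $\eta\sqrt n\le1$, we have $\sum|\omega|\le3N^2Y$. Thus $\|W-W_0\|\le R$.

Along the segment from $W_0$ to $W$, the output is continuous and piecewise polynomial. Its derivative is given by backpropagation at all but finitely many points. Integrating and applying Lemma 3(c),
$$f_M(W,x)=f_M(W_0,x)-\sum\omega\,\langle J_M(W_0,x),J_{M'}(W_0,x_i)\rangle+O(N^2Y\epsilon_m). \tag{9}$$

Apply (9) to subnetwork $(k,l)$, and drop these indices. Every $M'$ that occurs is either its own mask or a mask from an earlier round, so Lemma 3(b) applies. Put
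$$\epsilon'=\sqrt nN^2Y\epsilon_m,\qquad\mathbf d=(\Phi^*\tilde w_k+\zeta-y)_B,\qquad\bar{\mathbf r}_t=\eta\sum_{t'<t}\mathbf r_{t'}.$$
With errors measured in norm, we obtain $\mathbf r_t=\mathbf d-H_B\bar{\mathbf r}_t+O(\epsilon')$. Since $I-\eta H_B$ is a contraction and $\eta\|H_B\|\le1$,
$$\bar{\mathbf r}_t=\eta\sum_{t'<t}(I-\eta H_B)^{t'}\mathbf d+O(\eta\tau\epsilon'),\qquad\mathbf r_t=(I-\eta H_B)^t\mathbf d+O(\tau\epsilon').$$
In every completed round, $\tilde w$ therefore satisfies (8) up to an error $O(p\eta\tau\sqrt\Lambda\,\epsilon')$. By Lemma 2, these errors are not amplified, so
$$\|\tilde w_k-w_k\|=O(N\eta\sqrt\Lambda\,\epsilon').$$
Using $\|\Phi\|\le\sqrt\Lambda$ and $\eta\Lambda\le1$, we get $\|\mathbf r_t\|\le(N+1)Y+O(N\epsilon')$. By (7), this is at most $3NY$, which closes the induction.

Now apply (9) to the full mask and $W_K$. This gives
$$f(W_K,x)=f(W_0,x)+\langle w_K,\varphi(x,1)\rangle+O(N\epsilon'), \tag{10}$$
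and the error is at most $\varepsilon$ by (7).

**Step 3: the initial outputs.** Fix $x\in\{x_0,\dots,x_n\}$. Define
$$v_K=\varphi(x,1),\qquad v_k=(I-A_k)v_{k+1},\qquad\omega_k^l=\gamma P_k^l\Phi_k^{l*}v_{k+1}.$$
Then
$$v_0=Q_K^*\varphi(x,1)=\varphi(x,1)-\sum_{k,l}\Phi_k^l\omega_k^l.$$
By (1), $y=\Phi_k^{l*}w^\star$. Unrolling (8) turns the main term of (10) into
$$f^\star(x)-\langle Q_Kw^\star,\varphi(x,1)\rangle+Z,\qquad Z=f(W_0,x)-\sum_{k,l}\langle\omega_k^l,\zeta_k^l\rangle .$$
This proves the first inequality of the theorem.

To bound $Z$, define
$$U_k=\sum_{l,i}\omega^l_{k,i}J_{M_k^l}(W_0,x_i),\qquad U=J_{\rm full}(W_0,x)-\sum_kU_k.$$
Then $Z=\kappa W_0^{(L+1)}\mathbf u$, where $\mathbf u$ is the output-layer block of $U$. This block does not depend on $W_0^{(L+1)}$. Hence the variables $Z$ for the different inputs are jointly symmetric, and each is conditionally Gaussian with variance $\kappa^2\|\mathbf u\|^2$.

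We have $\|\omega_k^l\|_1\le\eta\tau\sqrt{n\Lambda(L+1)}\le\tau$. Expand $\|U\|^2$ and $\|v_0\|^2$. Lemma 3(b) matches all terms except those pairing a round with itself, and the latter contribute nonnegatively to $\|v_0\|^2$. Therefore
$$\|\mathbf u\|^2\le\|U\|^2\le\|v_0\|^2+\sum_k\|U_k\|^2+O(N^2\epsilon_m).$$
By Cauchy–Schwarz, $P^2\preceq\eta\tau P$ and $\gamma p\le1/a$,
$$\|U_k\|^2\le Cnp\sum_l\|\omega_k^l\|^2\le Cn\tau\eta\,\langle v_{k+1},A_kv_{k+1}\rangle .$$
By (5), these terms sum to at most $Cn\tau\eta$. A Gaussian tail bound over the $n+1$ inputs, with total failure probability $\delta/2$, together with (7), gives the second inequality. ∎

## Appendix C. Proofs of Theorems 2 and 3

Here and in Appendix D, Theorem 1 is applied with $\varepsilon$ and $\delta$ divided by absolute constants.

Fix $e_0\in\mathcal H$, and put
$$e_k=Q_ke_0,\qquad V_k=\mathbb E\|e_k\|^2,\qquad\Omega_t=\operatorname{ess\,sup}\|(I-\bar A)^tA_0(I-\bar A)^t\|\le1 .$$
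The sequence $V_k$ is nonincreasing. We claim that, for $0\le J\le K$,
$$V_K\le\mathbb E\|(I-\bar A)^{K-J}e_J\|^2+\sum_{k=J}^{K-1}\Omega_{K-1-k}(V_k-V_{k+1}). \tag{11}$$
Indeed, unroll $e_{k+1}=(I-\bar A)e_k+(\bar A-A_k)e_k$. The last terms are martingale differences, so cross terms vanish in expectation. Bounding conditional variances by second moments and using (5),
$$\mathbb E\|(I-\bar A)^t(\bar A-A_k)e_k\|^2\le\mathbb E\|(I-\bar A)^tA_ke_k\|^2\le\Omega_t\,\mathbb E\langle e_k,A_ke_k\rangle\le\Omega_t(V_k-V_{k+1}).$$
This proves (11).

**Lemma 4.** *For every $v\in\mathcal H$, both $Q_Kv$ and $Q_K^*v$ converge to $\Pi v$ in mean square.*

*Proof.* The two vectors have the same law, since the $A_k$ are i.i.d. and self-adjoint. By Lemma 2, we may assume $e_0=v\perp\mathcal N$. Then every $e_J$ is orthogonal to $\mathcal N=\ker\bar A$. By the spectral theorem and dominated convergence, the first term in (11) tends to zero as $K\to\infty$. Hence $V_\infty\le V_J-V_\infty$. Letting $J\to\infty$ gives $V_\infty=0$. ∎

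For $w\in\mathcal H$ and $i\in[n]$, define
$$g_{w,i}(z)=\sum_{r\ge1}\langle w,\psi_r(x_i)\rangle z^r.$$
By orthogonality and Cauchy–Schwarz, its coefficients have absolute sum at most $\sqrt{L+1}\,\|w\|$. It is thus analytic in the unit disc and continuous on the closed disc. For $\rho\in(0,1]$, it equals $\rho^L\langle w,\varphi(x_i,\rho)\rangle$.

**Proof of Theorem 2.** If $w\in\mathcal N$, then $g_{w,i}$ has infinitely many zeros in $[\sqrt a,\sqrt b]$. It vanishes identically, and in particular at $z=1$. Hence $\Pi\varphi(x_i,1)=0$.

By Lemma 4, $\max_{i\in[n]}\|Q_K^*\varphi(x_i,1)\|\to0$ in probability, and this quantity does not depend on $m$. Also,
$$|\langle Q_Kw^\star,\varphi(x_i,1)\rangle|\le\|w^\star\|\,\|Q_K^*\varphi(x_i,1)\|.$$
Theorem 1 and the condition on $\eta$ finish the proof. ∎

We next make the continuation quantitative. For $|z|\le\sqrt b$ and $0\le\rho\le\sqrt b$, we have $\big|\frac{z-\rho}{1-\rho z}\big|\le q$. Suppose that a bounded analytic function $g$ on the disc has $S$ distinct zeros in $[\sqrt a,\sqrt b]$. Dividing by these factors and using the maximum principle gives
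$$\sup_{|z|\le\sqrt b}|g(z)|\le q^S\sup_{|z|<1}|g(z)|. \tag{12}$$

**Lemma 5.** *Let $\mu$ and $\theta$ be as in Theorem 3. Let $g$ be analytic in the unit disc, with $|g|\le1$ and $\int|g(\sqrt\xi)|^2d\mu\le\epsilon^2$ for some $\epsilon>0$. Then $|g(z)|\le4\epsilon^\theta$ for $|z|\le\sqrt b$.*

*Proof.* Put $\Gamma=8e\sqrt b\,D$. Since $D\ge1/b$, we have $\Gamma\ge1/q$, which also confirms $\theta\le\frac12$. We may assume $\epsilon<1$. Choose the integer $S\ge1$ with $(q/\Gamma)^S\le\epsilon<(q/\Gamma)^{S-1}$.

The density of $\sqrt\xi$ is at most $2\sqrt b\,D$. By Markov's inequality, the closed set
$$\{\rho\in[\sqrt a,\sqrt b]:|g(\rho)|\le\sqrt2\,\epsilon\}$$
has length at least $1/(4\sqrt b\,D)$. Choosing greedily, we find points $\rho_1<\dots<\rho_S$ in it with consecutive gaps at least $1/(4\sqrt b\,DS)$.

Let $\mathcal B_j(z)=\prod_{i\ne j}\frac{z-\rho_i}{1-\rho_iz}$. These functions are bounded by one on the disc. Since $S^{S-1}\le e^{S-1}(S-1)!$,
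$$\sum_j\frac1{|\mathcal B_j(\rho_j)|}\le\sum_j\frac{(4\sqrt b\,DS)^{S-1}}{(j-1)!\,(S-j)!}=\frac{(8\sqrt b\,DS)^{S-1}}{(S-1)!}\le\Gamma^{S-1}.$$
The interpolant $\mathcal I=\sum_jg(\rho_j)\mathcal B_j/\mathcal B_j(\rho_j)$ is therefore bounded by $\sqrt2\,\epsilon\Gamma^{S-1}$. Applying (12) to $g-\mathcal I$ gives, for $|z|\le\sqrt b$,
$$|g(z)|\le q^S+2\sqrt2\,\epsilon\Gamma^{S-1}.$$
Finally, $q=(q/\Gamma)^\theta$. The choice of $S$ thus gives $q^S\le\epsilon^\theta$ and $\epsilon\Gamma^{S-1}\le\epsilon^\theta$. ∎

**Proof of Theorem 3.** Let $v$ be a unit vector and $w=(I-\bar A)^tv$. By Lemma 2,
$$\int|g_{w,i}(\sqrt\xi)|^2d\mu\le\frac1\nu\langle v,\bar A(I-\bar A)^{2t}v\rangle\le\frac1{\nu(t+1)} .$$
Lemma 5, applied to $g_{w,i}/\sqrt{L+1}$, gives $|g_{w,i}(z)|^2\le C(\nu(t+1))^{-\theta}$ for $|z|\le\sqrt b$. Cauchy's estimate gives the same bound, with another constant, for the square of the coefficient of $z^L$. Taking the supremum over $v$, for all $\rho\in[\sqrt a,\sqrt b]$,
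$$\|(I-\bar A)^t\varphi(x_i,\rho)\|^2+\|(I-\bar A)^t\psi_L(x_i)\|^2\le C(\nu(t+1))^{-\theta}.$$
We combine this with (1), $\|P\|\le\eta\tau$, $\gamma p\le1/a$ and $n\eta\le1$. This yields
$$\|(I-\bar A)^tw^\star\|^2\le\frac{Cn^2}{\lambda_0^2}(\nu(t+1))^{-\theta},\qquad\Omega_t\le C\tau(\nu(t+1))^{-\theta}.$$

Take $e_0=w^\star$, so that $V_0\le Cn^2/\lambda_0^2$. Apply (11) from time $0$ to time $2J$. Use the bound above for the terms $k<J$, and use $\Omega_t\le1$ for the others. With $C_*=C\tau n^2/\lambda_0^2$, we get
$$V_{2J}\le C_*(\nu J)^{-\theta}+V_J-V_{2J}.$$
Since $\nu\le1$, we have $V_1\le3C_*\nu^{-\theta}$. If $V_J\le3C_*(\nu J)^{-\theta}$, then $\theta\le\frac12$ gives
$$V_{2J}\le2C_*(\nu J)^{-\theta}\le3C_*(2\nu J)^{-\theta}.$$
By induction over powers of two and monotonicity,
$$\mathbb E\|Q_Kw^\star\|^2\le5C_*(\nu K)^{-\theta}\qquad\text{for all }K\ge1 .$$

For $K$ as in the theorem, Markov's inequality gives $\sqrt{L+1}\,\|Q_Kw^\star\|\le\varepsilon/4$ with probability at least $1-\delta/2$. This bounds the inner product in Theorem 1 at every input, including $x_0$. Since $\|Q_K^*\varphi(x_i,1)\|\le\sqrt{L+1}$ and $n\eta\le1$, condition (3) controls every $Z_i$. ∎

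## Appendix D. Proof of Theorem 4

Let $\rho_1,\dots,\rho_S$ be the square roots of the support points. Define
$$w_\infty=(I-\Pi)w^\star,\qquad u_\infty=\Phi(1)^*w_\infty.$$

**Part 1.** By Lemma 4, $Q_Kw^\star\to\Pi w^\star$ in probability. Write $Z=(Z_1,\dots,Z_n)$. For large $K$, Theorem 1 gives $\|u_K-u_\infty-Z\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$. Under (3), also $\|Z\|_\infty\le\varepsilon/2$ on this event.

For general $\kappa$, symmetry gives $\langle y-u_\infty,Z\rangle\le0$ with probability at least $\frac12$. In that case $\|y-u_\infty-Z\|\ge\|y-u_\infty\|$.

**Part 2.** Let $w=\Pi w^\star$. Each $g_{w,i}$ vanishes at $\rho_1,\dots,\rho_S$. By (12) and Cauchy's estimate, $|\langle w,\psi_L(x_i)\rangle|\le Cq^S\|w\|$. Hence
$$\|w\|^2=\langle w,w^\star\rangle\le C\|\alpha\|_1q^S\|w\|.$$
Since $y_i-u_{\infty,i}=\langle w,\varphi(x_i,1)\rangle$, the claim follows from (1).

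**Part 3.** Let $c$ be the common inner product. We may assume that $y$ is not constant. Put
$$o=\frac{y-\bar y\mathbf 1}{\|y-\bar y\mathbf 1\|^2},\qquad\omega_r=\Theta_{L+r}(1)-\Theta_{L+r}(c)\ge0 .$$
Then $\langle o,y\rangle=1$ and $\Theta_{L+r}(X)o=\omega_ro$. By Lemma 1, $\omega_r=0$ for $r<0$, and $\omega_0>0$.

Since $w_\infty\perp\mathcal N$, we can write $w_\infty=\sum_j\Phi(\rho_j)v_j$ with $v_j\in\mathbb R^n$. With $\beta_j=\langle o,v_j\rangle$,
$$G(\rho):=\langle o,\,y-\Phi(\rho)^*w_\infty\rangle=1-\sum_{r\ge0}\omega_r\Big(\sum_{j=1}^S\beta_j\rho_j^r\Big)\rho^r. \tag{13}$$
This series has absolutely summable coefficients $G_r$, and it vanishes at every $\rho_j$. Moreover,
$$\|y-u_\infty\|\ge|G(1)|\,\|y-\bar y\mathbf 1\|.$$

*Comparing $G(1)$ with $G(0)$.* We use Laguerre's argument for Descartes' rule of signs (Pólya and Szegő, 1976). Zero terms are ignored when counting sign changes. By Rolle's theorem, a nonzero exponential sum $r\mapsto\sum_j\beta_j\rho_j^r$ has at most $S-1$ real zeros. Thus $(G_r)_{r\ge0}$ has at most $S$ sign changes.

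The coefficients of $G(\rho)/(\rho_1-\rho)$ are
$$\rho_1^{-r-1}\sum_{i\le r}G_i\rho_1^i=-\sum_{i>r}G_i\rho_1^{\,i-r-1}.$$
The right side shows that they are absolutely summable. The partial sums on the left start from the empty sum $0$ and tend to $0$. If they change sign $k$ times and are not all zero, their increments change sign at least $k+1$ times. So division removes at least one sign change.

After $S$ divisions, the coefficients of $\tilde G=G/\prod_j(\rho_j-\rho)$ all have one sign. Hence $|\tilde G(1)|\ge|\tilde G(0)|$, and
$$|G(1)|\ge|G(0)|\prod_j\frac{1-\rho_j}{\rho_j}\ge(1-\sqrt b)^S|G(0)|. \tag{14}$$

*Bounding $G(0)$.* Consider the Hilbert space of series $F=\sum_rF_r\rho^r$ with $\|F\|^2=\sum_rF_r^2/\omega_r$, where $F_r=0$ if $\omega_r=0$. By (13), every $F$ that vanishes at all the $\rho_j$ satisfies $\langle F,G\rangle=F(0)/\omega_0$. In particular, $\|G\|^2=G(0)/\omega_0$. For any such $F$ with $F(0)=1$, Cauchy–Schwarz gives
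$$G(0)\ge\frac1{\omega_0\|F\|^2}. \tag{15}$$

Take $F(\rho)=1-\rho\,\mathcal P(\rho^2)$, where $\mathcal P$ has degree less than $S$ and interpolates $\xi^{-1/2}$ on the support of $\mu$. Divided differences of $\xi^{-1/2}$ of order $j$ on $[a,b]$ are at most $a^{-j-1/2}$ in absolute value. The coefficients of the $j$th Newton basis polynomial have absolute sum at most $2^j$. So the coefficients of $\mathcal P$ have absolute sum at most $(2/a)^S$.

It remains to bound $\omega_0/\omega_{2r+1}$ for $0\le r<S$. Let $U(c)=\chi_1(c)+c\chi_0(c)\in[-1,2]$. Since $L\ge2$, the recursion shows that $T(c,s)$ dominates
$$2^{2-L}s^L\chi_0(s\chi_1(c))\,U(c)$$
coefficientwise. The coefficient of $z^{2r+1}$ in $\chi_0(z)$ is
$$\frac{\binom{2r}r}{\pi4^r(2r+1)}\ge\frac1{\pi(2r+1)^2}\ge\frac1{4\pi S^2}.$$
A series with nonnegative coefficients is at least as large at $1$ as at $c$. Using also $0\le\chi_1\le1$,
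$$\omega_{2r+1}\ge\frac{2^{2-L}}{4\pi S^2}\big(2-\chi_1(c)^{2r+1}U(c)\big)\ge\frac{2^{1-L}}{4\pi S^2}\big(2-U(c)\big).$$
Lemma 1 gives $\omega_0\le2^{1-L}L(2-U(c))$. Thus $\omega_0/\omega_{2r+1}\le4\pi LS^2$, and
$$\omega_0\|F\|^2\le1+4\pi LS^2(2/a)^{2S}\le14LS^2(2/a)^{2S}.$$
Combining this with (14) and (15) proves part 3.

**Part 4.** For $d\ge3$, the tuples of pairwise non-parallel unit vectors form a connected real-analytic manifold. Let $\mathcal K$ be the Gram matrix of the $nS$ vectors $\varphi(x_i,\rho_j)$. Its entries are analytic on this manifold. By Cramer's rule, $\det(\mathcal K)\,(y-u_\infty)$ agrees with an analytic function of the inputs and labels wherever $\det\mathcal K\ne0$.

At orthonormal inputs, $\Theta_{L+2r+1}(X)\succeq\omega_{2r+1}I\succ0$ for $0\le r<S$. A relation $\sum_j\Phi(\rho_j)v_j=0$ then forces $\sum_j\rho_j^{2r+1}v_j=0$ for these $r$. This is a Vandermonde system, so all $v_j$ vanish and $\det\mathcal K\ne0$. By part 3, also $y\ne u_\infty$ at these inputs for nonconstant labels.

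Neither analytic function is identically zero, so both are nonzero almost everywhere. ∎
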